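# Performance of the Gittins Policy in the G/G/k with General Stationary Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Does the Gittins policy still schedule well when arrivals are bursty? Hong and Scully bounded the gap in mean number of jobs between Gittins on $k$ servers with setup times and the best policy on one pooled server. Their bound requires renewal arrivals with bounded mean residual life, and it grows at least linearly in the squared coefficient of variation $c_A^2$ of the interarrival times.

We bound the same gap for stationary ergodic arrivals that are independent of the i.i.d. jobs. Burstiness enters only through a logarithmic moment, and stability is not assumed. For renewal arrivals at load $\rho$ without setups, the gap is $O\big(k\log\frac{2+c_A^2}{1-\rho}\big)$. This is the worst-case order when $k\ge2$, $\rho\ge1/2$, and the allowed $c_A^2$ is large relative to $k^2$ and $1/(1-\rho)$. Under Hong and Scully's own assumptions, we lower their leading constant from about $3.775$ to $1$. Finally, for nondeterministic job sizes of finite variance and setups of finite variance, Gittins is heavy-traffic optimal whenever the interarrival times obey a law of large numbers at a polynomial rate.

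## 1 Introduction

We study preemptive scheduling to minimize the mean number of jobs, $\mathbf E[N]$, when job sizes may be known only in part. With one server and Poisson arrivals, the Gittins policy is optimal [5]. Hong and Scully [1] asked how much is lost under three complications:

- (a) multiple servers,
- (b) non-Poisson arrivals,
- (c) setup times.

They study the *gap* between Gittins in the G/G/k/setup and the best policy in a G/G/1 of the same total speed. This bounds Gittins's suboptimality, since the pooled server can imitate any $k$-server policy. Their main theorem [1, Theorem 4.1] is

$$
\text{gap}\le C(k-1)\log\frac1{1-\rho}+\lambda(A_{\max}-A_{\min})+\mathbb 1(u>0)\big(2(k-1)+\lambda A_{\max}+\lambda ku\big).\tag{1.1}
$$

Here $C\approx3.775$, $\lambda$ is the arrival rate, and $u$ is the mean excess of the setup work. The constants $A_{\min}$ and $A_{\max}$ bound the mean residual interarrival time at every age.

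Feature (b) is covered only in part. Interarrival times must be independent, and $A_{\max}<\infty$ forces them to have exponentially decaying tails. Even then, the second term is at least $(c_A^2-1)/2$ for positive interarrival times. This leaves a question:

> How much can correlated, heavy-tailed, or highly variable arrivals hurt Gittins?

### 1.1 Results: Performance Bounds, Heavy-Traffic Optimality, and Tightness

The cost of burstiness is only logarithmic. For stationary ergodic arrivals independent of the jobs, Theorem 4.1 gives

$$
\text{gap}=O\Big(k\Big(1+\log\frac1{1-\rho}+\beta+\lambda u\Big)\Big),
$$

with a universal constant. Here $\beta$ is the expected logarithm of the backlog in a deterministic-service queue fed by the same arrivals. We prove three further results.

- Under the assumptions of [1], we may replace $C$ by $1$, up to a lower-order term. The new bound is never larger than (1.1) (Theorem 4.2).
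- Gittins is heavy-traffic optimal for a class of arrivals that includes power-law and long-range dependent interarrival times. This needs nondeterministic sizes, and finite variance of sizes and setups (Theorem 4.3).
- For $k\ge2$ and $\rho\ge1/2$, logarithmic dependence on burstiness is unavoidable, even with renewal arrivals (Theorem 4.4).

### 1.2 Main Obstacles and Key Ideas

As in [1], we use the WINE identity [2, 3]. It reduces the problem to comparing *$r$-work*, roughly the work with Gittins rank below $r$, between systems.

**General arrivals.** The work decomposition law of [1] depends on renewal structure. We replace it with a comparison that holds for every fixed sequence of arrival times. Without setups, Gittins falls behind the pooled server only when at most $k$ jobs carry $r$-work, and each carries at most $r$ in expectation. But the last such moment is not a stopping time, so those jobs may be atypically large. We overcome this by bounding the second moment of the lost capacity by a multiple of its first moment.

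**The leading constant.** Earlier proofs bound an idleness cost and a recycling cost separately. We show that, along the path of one job, the two costs draw on a single budget.

### 1.3 Outline

Sections 2–4 give related work, the model, and the results. Sections 5 and 6 give a proof overview and background. Section 7 proves the work comparison, and Section 8 proves the gap bounds. Sections 9 and 10 treat heavy traffic and tightness.

## 2 Related Work

### 2.1 Scheduling in Multiserver Queues

Logarithmic gap bounds for Gittins in the M/G/k appear in [2, 3, 4]. Those that are uniform over job size distributions have leading constant above $3.7$. Bounds that use moments of the job size can be smaller for particular distributions [2]. We borrow from [2] the idea of splitting the WINE integral into ranges of ranks.

More recent work gives better lower bounds [6], improves on multiserver SRPT [7], and treats generalized switches [8], all with Poisson arrivals. To our knowledge, (1.1) is the best previous gap bound for Gittins with non-Poisson arrivals.

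For known sizes and adversarial input, Leonardi and Raz [9] prove logarithmic competitive ratios for SRPT. Like their lower bound, ours uses many scales of job size, but it must work with i.i.d. input. Megow and Vredeveld [10] analyze Gittins-type policies with release dates for weighted completion time, which does not control response time.

### 2.2 Work Comparisons

Pathwise comparisons between $k$ servers and one pooled server go back to Loulou [11] and involve the largest job size. For SRPT, Grosof et al. [12] bound the difference in $r$-work by $kr$ on every sample path. Theorem 7.2 is a counterpart for jobs whose $r$-work is random and unbounded. We also use the quadratic arguments of Kingman [13] and Brumelle [14], and an overshoot estimate in the spirit of Lorden [15].

## 3 Model

The model is that of [1], with a more general arrival process.

### 3.1 Arrivals and Servers

There are $k$ servers of speed $1/k$. Preemption is free and processor sharing is allowed, but no job is served faster than $1/k$. The system starts empty, and jobs arrive at times $0=a_1\le a_2\le\cdots$.

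The interarrival times $A_i=a_{i+1}-a_i$ form a stationary ergodic sequence with mean $1/\lambda$, which we extend to $i\in\mathbb Z$. Jobs are i.i.d. and independent of the arrival times. A generic size is $S$, and $\rho=\lambda\mathbf E[S]<1$. We write $\varepsilon=1-\rho$.

To avoid assuming stability, we define

$$
\mathbf E[N]=\limsup_{n\to\infty}\frac\lambda n\,\mathbf E\int_0^{a_n}N(t)\,dt .
$$

The statement "gap $\le x$" means $\mathbf E[N]^{\rm Gtn}_{\rm G/G/k/setup}\le\inf_\pi\mathbf E[N]^\pi_{\rm G/G/1}+x$.

**Definition 3.1.** Let $d=(1+\rho)/(2\lambda)$, and let $Q=\sup_{n\ge0}\sum_{i=1}^n(d-A_{-i})$. This is the stationary waiting time in the G/D/1 queue with service time $d$. The *burstiness* is

$$
\beta=\mathbf E\log(1+\lambda Q).
$$

### 3.2 Setup Times

Each server is busy, idle, or setting up. A busy server goes idle when busy servers outnumber jobs. An idle server begins a setup when jobs outnumber non-idle servers. A setup lasts time $kU$ and is never canceled, after which the server is busy.

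The setup works $U$ are i.i.d. and independent of everything else. We assume $u=\mathbf E[U^2]/(2\mathbf E[U])$ is finite, and we set $u=0$ if there are no setups.

If a server is idle, at most $k-1$ jobs are present. Hence every setup is triggered by an arrival that finds at most $k-1$ jobs. We write $U_i$ for the work of the setup that job $i$ would trigger.

### 3.3 Jobs and the Gittins Policy

A job that has received $x$ units of service has *age* $x$ and an observable state $X(x)$. The process $X$ is strong Markov and is absorbed at age $S$. Write $R(x)$ for the Gittins rank of $X(x)$. This is the infimum, over stopping rules, of expected service divided by completion probability. Gittins gives the busy servers to the jobs of least rank.

We use regularity conventions of the same kind as [1].

- The job process is regular enough for the WINE identity of [2], stated in Lemma 6.1.
- The path $R$ is right-continuous with left limits. For each $r$, the set $\{x:R(x)<r\}$ is almost surely a finite union of intervals.
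- Simultaneous events are processed one at a time, with arrivals last.
- Ties are broken in any nonanticipating way that respects the priority property (P) of Section 6.

## 4 Main Results

All results assume the model of Section 3.

**Theorem 4.1.** For stationary ergodic arrivals,

$$
\text{gap}\le k\Big(17+90\log\frac1{1-\rho}+7\beta+36\lambda u\Big).
$$

This holds even if the G/G/1 policy knows all arrival times in advance. For renewal arrivals, $\beta\le\log\big(1+\frac{c_A^2}{1-\rho}\big)$, where $c_A^2=\lambda^2\mathbf{Var}[A]$.

The next result is in the setting of [1]. Arrivals are renewal, with $\mathbf E[A-a\mid A>a]\in[A_{\min},A_{\max}]$ for all $a$. Policies do not see future arrivals. Systems are stable, meaning that time averages converge to stationary expectations, and $\mathbf E[N]$ is the stationary mean.

**Theorem 4.2.** In the setting of [1],

$$
\text{gap}\le(k-1)\log\frac1{1-\rho}+\min\{\ell_1,\ell_2\},
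$$

where

$$
\begin{aligned}
\ell_1&=\rho\min\{k\rho,k-1\}+\lambda(A_{\max}-A_{\min})+\mathbb 1(u>0)\,(k-1+\lambda A_{\max}+\lambda ku),\\
\ell_2&=k\big(10+7\log(\lambda A_{\max})+21\lambda u\big).
\end{aligned}
$$

For heavy traffic, we fix $k$, the job process, and $U$, and let $\rho\to1$ by rescaling a fixed arrival sequence. We use the following scale-invariant condition:

$$
\mathbf E\big|\lambda(A_1+\dots+A_n)-n\big|=O(n^\alpha)\quad\text{for some }\alpha<1.\tag{4.1}
$$

**Theorem 4.3.** Under (4.1), the gap is $O\big(\log\frac1{1-\rho}\big)$ as $\rho\to1$. If also $0<\mathbf{Var}[S]<\infty$, then

$$
\mathbf E[N]^{\rm Gtn}_{\rm G/G/k/setup}\le(1+o(1))\inf_\pi\mathbf E[N]^\pi_{\rm G/G/1}.
$$

**Theorem 4.4.** There are universal constants $c,v_0>0$ with the following property. For all $k\ge2$, $\rho\in[1/2,1)$, and $v\ge v_0k^2$, some system with renewal arrivals, load $\rho$, no setups, and $c_A^2\le v$ has gap at least $ck\log v$.

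### 4.1 Remarks on Main Results

**Comparison with (1.1).** Since $\rho\le\log\frac1{1-\rho}$, Theorem 4.2 is never weaker than (1.1), and it is strictly stronger for $k\ge2$. Through $\ell_2$, it also makes the dependence on $A_{\max}$ logarithmic, including when $k=1$.

**Arrivals covered.** Condition (4.1) holds for renewal arrivals with $\mathbf E[A^p]<\infty$ for some $p>1$. It also holds when interarrival times have finite variance and polynomially decaying autocovariance.

**Tightness.** Let $k\ge2$, $\rho\ge1/2$, and $v\ge\max\{v_0k^2,1/(1-\rho)\}$. By Theorems 4.1 and 4.4, the worst gap over renewal systems without setups and with $c_A^2\le v$ is $\Theta(k\log v)$.

The coefficient $k-1$ in Theorem 4.2 cannot be lowered uniformly over loads. In the M/G/k we have $\mathbf E[N]\ge k\rho$, while pooled processor sharing achieves $\rho/(1-\rho)$. So for $k\ge2$ the bound is asymptotically exact as $\rho\to0$.

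Both statements concern the gap to the pooled server. We do not claim tightness for Poisson arrivals in heavy traffic.

## 5 Proof Overview

Every policy has at least as much $r$-work as a certain pooled queue. Let $D_r$ be Gittins's excess over that queue. By WINE, the gap is at most the integral of the mean of $D_r$ against $dr/r^2$. We bound this integral in three steps.

1. We show $\mathbf E[D_r]=O(k(r+u))$ for any fixed arrival times.
2. We convert the time average of $D_r$ into an average over arrivals. This gains a factor that makes the integral converge at small $r$.
3. For large $r$, we compare the $r$-work with the G/D/1 backlog $Q$.

Steps 2 and 3 produce the same error term, which consists of idleness, recycling, and setup costs. A joint bound on the first two also yields the constant in Theorem 4.2.

## 6 Background on WINE and $r$-Work

The *$r$-work* of a job of age $x$ is

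$$
S_r(x)=\inf\{y>0: x+y\ge S\text{ or }R(x+y)\ge r\},
$$

and $s_r(x)=\mathbf E[S_r(x)\mid X(x)]$ is its conditional mean. Both are nondecreasing in $r$. We call $S_r=S_r(0)$ the job's *fresh* $r$-work, and we write $\rho_r=\lambda\mathbf E[S_r]$ and $\varepsilon_r=1-\rho_r\ge\varepsilon$.

A job is *$r$-relevant* if $s_r(x)>0$. This holds if $R(x)<r$ and fails if $R(x)>r$. An *$r$-recycling* is an age $x>0$ at which $S_r(\cdot)$ jumps up from zero. Let $\mathcal R_r$ be the set of these ages.

We need statements about a level $r$ only for almost every $r$. We may therefore assume that no job spends positive time at rank exactly $r$, and that $R(x-)\ge r$ for $x\in\mathcal R_r$. The only property of Gittins that we use, besides non-idling, is the one used in [1, Section 8].

> **(P)** While an $r$-irrelevant job is served, and whenever a job is $r$-recycled, at most $k-1$ other jobs are $r$-relevant.

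**Lemma 6.1** (Single-job WINE [2, Lemma 6.2]). For an unfinished job in any state, $\int_0^\infty s_r(x)\,r^{-2}\,dr=1$.

We record some elementary consequences. Similar estimates appear in [2, 3].

**Lemma 6.2.**

- (a) $s_r(x)\le r$.
- (b) If $W$ is the total $r$-work of at most $k$ jobs in given states, then $\mathbf E(W-l)^+\le kr\,\mathbf P[W>l]$ for all $l\ge0$.
- (c) $\mathbf E[S_r(x)^2\mid X(x)]\le2r\,s_r(x)$, and $\mathbf E(S_r-S_{r'})^2\le2r\,\mathbf E[S_r-S_{r'}]$ for $0\le r'<r$.
- (d) $\lambda\,\mathbf E\int_0^S dx/\varepsilon_{R(x)}\le\log(1/\varepsilon)$.

*Proof.* (a) By Lemma 6.1 and monotonicity, $1\ge s_r(x)\int_r^\infty y^{-2}dy$.

(b) Process the jobs' $r$-work one job at a time, and stop after $l$ units. If work remains, its conditional mean is at most $kr$ by (a).

(c) Write $(S_r-S_{r'})^2=2\int\mathbb 1(S_{r'}\le y<S_r)\,S_r(y)\,dy$ and apply (a) at age $y$. The first inequality is proved in the same way.

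(d) Let $\eta(\cdot)=\lambda\mathbf E\int_0^S\mathbb 1(R(x)\in\cdot)\,dx$. This measure has mass $\rho$, and $\rho_r\le\eta[0,r)$. So the left side is at most $\int\frac{\eta(dr)}{1-\eta[0,r)}\le\int_0^\rho\frac{dy}{1-y}$. ∎

### 6.1 Comparing with a Pooled Queue

Let $W_r(t)$ be the total $r$-work under Gittins, and let $J_r(t)$ be the service rate given to $r$-relevant jobs. Let $Z_r(t)$ be the fresh $r$-work that has arrived by time $t$, minus $t$. Then $W_r=Z_r+I_r$, where

$$
I_r(t)=\int_0^t(1-J_r)\,ds+(r\text{-work added by recyclings up to }t).
$$

Let $F_r$ be the workload of a unit-speed queue fed only by fresh $r$-work. Then $F_r=Z_r+L_r$, where $L_r(t)=-\inf_{s\le t}Z_r(s)$ is that queue's idle time. The infimum includes the initial value $0$. Every policy has $r$-work at least $F_r$. Define

$$
D_r=W_r-F_r=I_r-L_r\ge0 .
$$

Summing Lemma 6.1 over the jobs present gives, for every G/G/1 policy $\pi$,

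$$
\mathbf E\int_0^{a_n}N^{\rm Gtn}dt\le\mathbf E\int_0^{a_n}N^\pi dt+\int_0^\infty\mathbf E\Big[\int_0^{a_n}D_r\,dt\Big]\frac{dr}{r^2}.\tag{6.1}
$$

This remains true if $\pi$ knows the arrival times, since they are independent of the jobs.

## 7 Work Comparison for Arbitrary Arrival Times

In this section the arrival times are fixed and finite in number. We begin with an estimate on setups.

**Lemma 7.1.** Condition on all job paths, and fix $\ell\ge0$. Let $\Theta$ be a continuous nondecreasing process that does not depend on future setups. Suppose its increase over any interval is at most the interval's length and at least the setup work done in that interval. Then the setups in progress at some time when $\Theta=\ell$ have expected total work at most $8ku$.

*Proof.* Assume $u>0$. Let $\nu(y)$ be the expected number of setups that start with $\Theta\in[\ell-ky,\ell]$. A setup of work $y$ is counted in the lemma only if it starts in this range. Its work is independent of its start, so the quantity to bound is at most $\mathbf E[U\nu(U)]$.

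Of the setups starting in this range, all but the last on each server also finish in it. Their works, each truncated at $y$, therefore sum to at most $ky+ky$. Hence $\nu(y)\,\mathbf E\min\{U,y\}\le2ky$. By Cauchy–Schwarz,

$$
\mathbf E\min\{U,y\}\ge\mathbf E\frac{Uy}{U+y}\ge\frac{y\,\mathbf E[U]^2}{\mathbf E[U^2]+y\,\mathbf E[U]}.
$$

It follows that $\mathbf E[U\nu(U)]\le4k\,\mathbf E[U^2]/\mathbf E[U]=8ku$. ∎

**Theorem 7.2** (Work comparison). Fix the arrival times and a moment $t$, which may be the moment just before a given arrival. Then

$$
\mathbf E[D_r(t)]\le7kr+12ku .
$$

*Proof.* Drop the subscript $r$, and put $\ell=L(t)$. Call capacity *slack* if it is idle or given to irrelevant jobs. The process $I$ grows through slack, recyclings, and setup work. For $s\le t$, define

$$
M(s)=Z(s)-\inf_{s\le s'\le t}Z(s')\ge0,\qquad H(s)=W(s)-M(s)=I(s)+\inf_{s\le s'\le t}Z(s').
$$

We use three facts.

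1. $H-I$ is nondecreasing.
2. $H\ge I-\ell$.
3. If at most $k$ jobs are relevant at $s$, then, conditionally on the history up to $s$,
$$\mathbf E[H(s)^+]\le kr\,\mathbf P[H(s)>0].$$

The first two follow from the last expression for $H$. The third follows from Lemma 6.2(b), because $M(s)$ depends only on jobs that have not yet arrived.

*Step 1: slack and recyclings.* View each recycling as raising $I$ and $H$ continuously across its jump. Let $G$ be the increase in $I$ due to slack and recyclings while $H>0$. By fact 1, the part of $G$ accumulated so far never exceeds $H^+$. So $G^2/2$ is at most the integral of $H^+$ against the slack and recycling increments.

By (P), fact 3 applies to each slack increment. Now consider a recycling that adds $S'$ to existing work $W$. Parametrize its jump by $y\in(0,S')$, so that $H=W+(S'-y)-M$. Given $S'>y$, the quantity $S'-y$ is the recycled job's $r$-work after $y$ more service. By (P), Lemma 6.2(b) applies for each $y$.

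Together these give $\mathbf E[G^2]/2\le kr\,\mathbf E[G]$. The variable $G$ is integrable, being at most $t$ plus the sum of all job sizes. Since $\mathbf E[G]^2\le\mathbf E[G^2]$,

$$
\mathbf E[G]\le2kr.\tag{7.1}
$$

Without setups, fact 2 gives $D(t)=I(t)-\ell\le G$, and we are done. So assume $u>0$.

*Step 2: setups that start while $H>0$.* Here $H$ is evaluated just before the triggering arrival. List these setups in order. Let $H_j$ be the corresponding values of $H$, let $U'_j$ be their works truncated at $u$, and put $G'=\sum_jU'_j$.

When the $j$th starts, at most $k-1$ earlier ones are unfinished. Fact 1 thus gives $\sum_{i<j}U'_i\le H_j+(k-1)u$, so

$$
\tfrac12(G')^2\le\sum_jU'_j\,(H_j+ku).
$$

A setup's work is independent of $H$ at its start, and fact 3 applies there. Hence $\mathbf E[(G')^2]/2\le k(r+u)\,\mathbf E[G']$, and $\mathbf E[G']\le2k(r+u)$.

Also $\mathbf E(U-u)^+\le\mathbf E[U^2]/(4u)=\mathbf E[U]/2$, so truncation removes at most half the mean. These setups therefore have expected total work at most $4k(r+u)$.

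*Step 3: combining the bounds.* Let $W^{\rm rcy}$ be the $r$-work of the jobs that have been recycled, and let $\Theta=I-W^{\rm rcy}$. Then $\Theta$ is the cumulative capacity not spent on fresh work, so it satisfies the hypotheses of Lemma 7.1.

The fresh work present, $Z+\Theta$, is always nonnegative, so $\Theta(t)\ge\ell$. Let $\sigma=\min\{t,\inf\{s:\Theta(s)>\ell\}\}$. Then $\Theta(\sigma)=\ell$, and

$$
D(t)=W^{\rm rcy}(\sigma)+I(t)-I(\sigma).
$$

After $\sigma$ we have $H>0$, by fact 2. So $I(t)-I(\sigma)$ is at most $G$, plus the work from Step 2, plus the work of the setups in progress at $\sigma$. Since $\ell$ depends only on the job paths, Lemma 7.1 bounds the mean of the last part by $8ku$.

Finally, reveal in advance each job's path up to age $S_r$. This determines $\ell$ and makes $\sigma$ a stopping time, while the rest of each path remains Markov. By (P), at most $k$ recycled jobs are relevant at once. Lemma 6.2(a) then gives $\mathbf E[W^{\rm rcy}(\sigma)]\le kr$.

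The total is $2kr+4k(r+u)+8ku+kr=7kr+12ku$. ∎

## 8 Bounding Gittins's Suboptimality Gap

Throughout this section, we choose the time unit so that $\lambda=1$. Then $\mathbf E[S]=\rho$, $\rho_r\le\min\{r,1\}$, and $\int_0^\infty\rho_r\,r^{-2}dr=1$.

### 8.1 Joint Analysis of the Idleness and Recycling Costs

Tag one job. Let $\mathcal F_x$ be generated by its path up to age $x$, together with all other randomness in the system. We first show that a job of high rank recycles work only slowly.

**Lemma 8.1.** For $a>0$ and any nonnegative predictable process $h$,

$$
\mathbf E\int_a^\infty\sum_{x\in\mathcal R_r}h(x)S_r(x)\,\frac{dr}{r^2}\le\mathbf E\int_0^S\frac{h(x)}{\max\{R(x),a\}}\,dx .
$$

*Proof.* Let $\mu$ and $\mu'$ be the random measures on ages against which $h$ is integrated on the left and right. The $r$-work falls at unit rate while $R<r$ and rises only at recyclings. Integrating this over $r>a$ gives

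$$
\mu(x,y]=\mu'(x,y]+\int_a^\infty\big(S_r(y)-S_r(x)\big)\frac{dr}{r^2}.
$$

Suppose $x<S$ and $R(x)>a$. By Lemma 6.1, the $S_r(x)$ term has conditional mean exactly $1$, and the $S_r(y)$ term has conditional mean at most $1$. On this event, therefore, $\mathbf E[\mu(x,y]\mid\mathcal F_x]\le\mathbf E[\mu'(x,y]\mid\mathcal F_x]$.

To remove the restriction, partition $(x,y]$ and sum over the cells whose left endpoint has rank above $a$. The measure $\mu$ is carried by ages $z$ with $R(z-)>a$. Each such age lies in one of these cells once the mesh is fine enough. Fatou's lemma gives the conditional inequality for all $x<y$. A monotone class argument extends it to all predictable $h$. ∎

At the moment the tagged job reaches age $x$, let $W_r^\circ(x)$ be the $r$-work of the other jobs, and let $m(x)=\min\{N,k\}-1$. Both are evaluated after simultaneous job transitions and before simultaneous arrivals. Define

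$$
K_r=\int_0^S\mathbb 1(R(x)>r)\,W_r^\circ(x)\,dx+\sum_{x\in\mathcal R_r}S_r(x)W^\circ_r(x),\qquad K'_r=\frac12\sum_{x\in\mathcal R_r}S_r(x)^2 .
$$

**Proposition 8.2.** For bounded nondecreasing $w\ge0$,

$$
\int_0^\infty w(r)\,\mathbf E[K_r]\frac{dr}{r^2}\le\mathbf E\int_0^Sw(R(x))\,m(x)\,dx,\qquad
\int_0^\infty w(r)\,\mathbf E[K'_r]\frac{dr}{r^2}\le\mathbf E\int_0^Sw(R(x))\,dx .
$$

*Proof.* Abbreviate $R=R(x-)$, which equals $R(x)$ for almost every $x$. For the second inequality, use Lemma 6.2(c), then $r\le R$, then Lemma 8.1 with $h=w(R)R$ and $a\downarrow0$.

For the first, the Markov property lets us replace $W_r^\circ(x)$ by its mean $\hat W_r(x)$ given the job states. The other jobs' ages at this moment are determined by the tagged path strictly before $x$. So $\hat W_r$ and $m$ are predictable. Put

$$
\phi(x)=\int_0^{R}\hat W_r(x)\,\frac{dr}{r^2}.
$$

The first term of $K_r$ contributes at most $\mathbf E\int_0^Sw(R)\phi\,dx$. By (P) and Lemma 6.1, $\phi\le m$ for almost every $x$.

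Now let $x\in\mathcal R_r$. If $r<R$, then also $x\in\mathcal R_{r'}$ for all $r'\in(r,R)$. By (P), at most $m(x)$ other jobs are $r'$-relevant. Lemma 6.1 and monotonicity, applied to each of them, give

$$
\int_0^{r'}\hat W_y(x)\,\frac{dy}{y^2}+\frac{\hat W_r(x)}{r'}\le m(x).
$$

Let $r'\uparrow R$, or take $r'=r$ if $r=R$. This yields $\hat W_r\le R\,(m-\phi)$.

By Lemma 8.1 with $h=w(R)R(m-\phi)^+$, the second term of $K_r$ contributes at most $\mathbf E\int_0^Sw(R)(m-\phi)\,dx$. Adding the two contributions cancels $\phi$. ∎

### 8.2 From Time Averages to Arrival Averages

Admit only the first $n$ jobs, and run the system until it empties. This changes nothing before $a_n$. Define

$$
\Lambda_r=\int_0^\infty(1-J_r)W_r\,dt+\sum_{r\text{-recyclings}}\big(S'W_r+\tfrac12(S')^2\big),
$$

where $S'$ is the work added and $W_r$ is evaluated just before the recycling.

Let $Q(t)$ be the workload of the G/D/1 queue of Definition 3.1, started empty, and let $Y_r=W_r-Q$. In $D_{r,i}$, $Y_{r,i}$, and $Q_i$, the index $i$ denotes the value just before the $i$th arrival.

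**Lemma 8.3.** We have

$$
\mathbf E\int_0^\infty D_r\,dt=\rho_r\sum_{i=1}^n\mathbf E[D_{r,i}]+\mathbf E[\Lambda_r],\tag{8.1}
$$

$$
\frac1n\sum_{i=1}^n\mathbf E[Y_{r,i}^+]\le\frac{\mathbf E[S_r^2]+1+2\,\mathbf E[\Lambda_r]/n}{\varepsilon_r}.\tag{8.2}
$$

*Proof.* The total change in $W_r^2/2$ is zero. Therefore

$$
\int_0^\infty W_r\,dt=\sum_{\rm arrivals}\big(S_rW_r+\tfrac12S_r^2\big)+\Lambda_r .
$$

The same identity holds for $F_r$ without $\Lambda_r$. Subtract, and use that job $i$ is independent of $D_{r,i}$. This gives (8.1).

The total change in $(Y_r^+)^2/2$ is also zero. Between jumps, $Y_r$ grows at rate at most $1-J_r$, and $Y_r^+\le W_r$. So drift and recyclings contribute at most $\Lambda_r$. An arrival contributes at most $Y_{r,i}^+(S_r-d)+(S_r-d)^2/2$. Taking expectations gives (8.2), because $d=1-\varepsilon/2\le1$ and $d-\rho_r\ge\varepsilon_r/2$. ∎

**Lemma 8.4.** As $n\to\infty$,

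$$
\frac1n\int_0^\infty\mathbf E[\Lambda_r]\frac{dr}{r^2}\le k+8ku+o(1),
$$

$$
\frac1n\int_{1/\varepsilon}^\infty\frac{\mathbf E[\Lambda_r]}{\varepsilon_r}\frac{dr}{r^2}\le k\log\frac1\varepsilon+k-1+8ku+o(1).
$$

*Proof.* Let $J_{\rm off}$ be the fraction of servers that are idle or setting up. Then

$$
\Lambda_r\le\sum_{\rm jobs}(K_r+K_r')+\int_0^\infty J_{\rm off}W_r\,dt .
$$

Apply Proposition 8.2 with $w=1$ and with $w=1/\varepsilon_r$, and use Lemma 6.2(d). The sum over jobs contributes at most $k\rho$ and $k\log(1/\varepsilon)$ to the two bounds.

We split the remaining term by server. For a server that is setting up, call the triggering job and all later arrivals *new*, and call the other jobs *old*. For an idle server, all jobs are old. In either case at most $k-1$ jobs are old.

*Old jobs.* Let $T$ be the last departure time. By Lemma 6.1, old jobs contribute at most $(k-1)\,\mathbf E\int_0^TJ_{\rm off}\,dt=(k-1)(\mathbf E[T]-n\rho)$ to the unweighted integral. Write $S^{(i)}$ for the size of job $i$. We claim

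$$
T\le\max_{i\le n}\Big(a_i+\sum_{j=i}^nS^{(j)}\Big)+2k\Big(\max_{i\le n}S^{(i)}+\max_{i\le n}U_i\Big).
$$

Indeed, the last interval with $N\ge k$, if there is one, begins with an arrival that finds $k-1$ jobs. During it no server idles, and each server does at most one setup. After that interval and after $a_n$, all setups end within time $k\max_iU_i$. All jobs then finish within a further $k\max_iS^{(i)}$.

By the ergodic theorem and finiteness of the means, the claim gives $\mathbf E[T]\le n+o(n)$. So old jobs contribute at most $(k-1)\varepsilon+o(1)$ and $k-1+o(1)$ to the two bounds.

*New jobs.* Let $V_i$ be the setup work outstanding just after arrival $i$. The setups for which job $i$ is new use exactly $V_i$ capacity after $a_i$. Lemma 7.1 with $\Theta(t)=t$ gives $\mathbf E[V_i\mid\text{job paths}]\le8ku$.

By Lemma 6.1, new jobs thus contribute at most $8ku$ to the first bound. They also contribute at most $\sum_i\mathbf E[S^{(i)}V_i]\le8nku$ to each $\mathbf E[\Lambda_r]$. Since $\int_{1/\varepsilon}^\infty dr/(\varepsilon r^2)=1$, they contribute at most $8ku$ to the second bound. ∎

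### 8.3 Analysis of Large Ranks

The next lemma controls the term $\mathbf E[S_r^2]$ in (8.2), using no moment of $S$ beyond the first.

**Lemma 8.5.**
$$
\int_1^\infty\min\Big\{7kr,\frac{\mathbf E[S_r^2]}{\varepsilon_r}\Big\}\frac{dr}{r^2}\le81k\log\frac1\varepsilon .
$$

*Proof.* Let $e_j=\varepsilon_{2^j}$ for $j\ge0$, and let $e_{-1}=1$. Put $g_j=\log(e_{j-1}/e_j)$. Then $\sum_jg_j\le\log(1/\varepsilon)$ and $e_{j-1}-e_j\le e_{j-1}g_j$. By Minkowski's inequality, Lemma 6.2(c), and Cauchy–Schwarz,

$$
\mathbf E[S_{2^j}^2]\le\Big(\sum_{i=0}^j\sqrt{2^{i+1}e_{i-1}g_i}\Big)^2\le7\cdot2^j\sum_{i=0}^j2^{-(j-i)/2}e_{i-1}g_i .
$$

Call $j$ *bad* if $g_i+\dots+g_j>\frac{\log2}4(j-i+1)$ for some $0\le i\le j$. Choosing such intervals $[i,j]$ greedily from the right covers any finite set of bad indices by disjoint intervals. So there are at most $4\log(1/\varepsilon)/\log2$ bad indices. Each range $(2^{j-1},2^j]$ contributes at most $7k\log2$, so the bad ranges contribute at most $28k\log(1/\varepsilon)$.

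If $j$ is not bad, then $e_{i-1}/e_j\le2^{(j-i+1)/4}$ for all $i\le j$. Its range contributes at most

$$
2^{-j}\,\mathbf E[S_{2^j}^2]/e_j\le7\cdot2^{1/4}\sum_{i=0}^j2^{-(j-i)/4}g_i .
$$

Summing over $j$ gives at most $53\log(1/\varepsilon)$. ∎

### 8.4 Proofs of Main Results

*Proof of Theorem 4.1.* Let $\mathcal A$ denote the arrival times. Combine Theorem 7.2 with $D_r\le W_r\le Q+Y_r^+$ to get

$$
\mathbf E[D_{r,i}\mid\mathcal A]\le12ku+\min\big\{7kr,\;Q_i+\mathbf E[Y_{r,i}^+\mid\mathcal A]\big\}.\tag{8.3}
$$

Substitute this into (8.1), divide by $n$, and integrate against $dr/r^2$. By (6.1), the gap is at most the sum of the following contributions.

- The term $\Lambda_r$ in (8.1) contributes at most $k+8ku$, by Lemma 8.4.
- The term $12ku$ in (8.3) contributes $12ku$.
- For $r\le1/\varepsilon$, bound the minimum by $7kr$. As $\rho_r\le\min\{r,1\}$, this contributes at most $7k(1+\log(1/\varepsilon))$.
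- For $r>1/\varepsilon$, use $\rho_r\le1$ and $\min\{a,b+c\}\le\min\{a,b\}+\min\{a,c\}$. We have $\int_1^\infty\min\{r,q\}r^{-2}dr\le1+\log(1+q)$, and $Q_i$ is stochastically at most $Q$. So the $Q_i$ part contributes at most $7k(1+\beta)$.
- For the $Y_{r,i}^+$ part, use Jensen's inequality, (8.2), and Lemmas 8.4 and 8.5. It contributes at most
$$81k\log(1/\varepsilon)+1+2\big(k\log(1/\varepsilon)+k-1+8ku\big).$$

The sum is at most $k\big(17+90\log(1/\varepsilon)+7\beta+36u\big)$.

For renewal arrivals we use Kingman's bound [13]. It says that a random walk with drift $-\delta<0$ and step variance $\sigma^2$ has mean supremum at most $\sigma^2/(2\delta)$. Hence $\mathbf E[Q]\le c_A^2/\varepsilon$, and Jensen's inequality bounds $\beta$. ∎

*Proof of Theorem 4.2.* We work in steady state. We use the work decomposition law [1, Theorem 7.2] and the residual interarrival bound [1, Section 8.1]. For every G/G/1 policy $\pi$, they give

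$$
\mathbf E[W_r]^{\rm Gtn}-\mathbf E[W_r]^\pi\le\rho_r(A_{\max}-A_{\min})+\frac{\mathbf E[(1-J_r)W_r]+\lambda_{\rm rcy}\mathbf E_{\rm rcy}[S'W_r]}{\varepsilon_r}.\tag{8.4}
$$

Here $\lambda_{\rm rcy}$ and $\mathbf E_{\rm rcy}$ are the rate and Palm expectation of $r$-recyclings under Gittins. Charging service and recyclings to the job concerned bounds the numerator by $\mathbf E[K_r]+\mathbf E[J_{\rm off}W_r]$. By Proposition 8.2 and Lemma 6.2(d),

$$
\int_0^\infty\frac{\mathbf E[K_r]}{\varepsilon_r}\frac{dr}{r^2}\le(k-1)\log\frac1\varepsilon-z,\qquad z=\mathbf E\int_0^S\big(k-1-m(x)\big)\,dx\ge0 .\tag{8.5}
$$

Integrating (8.4) and using Lemma 6.1 gives

$$
\text{gap}\le(k-1)\log\frac1\varepsilon+(A_{\max}-A_{\min})+\frac{\mathbf E[J_{\rm off}N]}\varepsilon-z .
$$

*The bound $\ell_1$ without setups.* Let $b=\min\{N,k\}$ be the number of busy servers, so $\mathbf E[b]=k\rho$. Both $z$ and $\mathbf E[J_{\rm off}N]$ equal $\mathbf E[b(k-b)]/k$. This is at most $(k-1)\varepsilon$, and by concavity it is at most $k\rho\varepsilon$. So the last two terms sum to $z\rho/\varepsilon\le\rho\min\{k\rho,k-1\}$.

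*The bound $\ell_1$ with setups.* Since $\mathbf E[J_{\rm off}]=\varepsilon$, old jobs contribute at most $(k-1)\varepsilon$ to $\mathbf E[J_{\rm off}N]$.

For new jobs we follow [1, Section 8.4]. A setup begins at a renewal epoch. By Wald's identity, the mean number of arrivals in its first $a$ time units, including the trigger, is at most $a+A_{\max}$. The mean age of a setup in progress is $ku$. So new jobs contribute at most $\varepsilon(A_{\max}+ku)$ to $\mathbf E[J_{\rm off}N]$, which proves the bound. Since $\mathbf E[S]<1$, they also contribute at most this much to each $\mathbf E[J_{\rm off}W_r]$.

*The bound $\ell_2$.* Split the WINE integral at $A_{\max}\ge1$. For $r>A_{\max}$, use (8.4). The residual term, the $K_r$ term, old jobs, and new jobs contribute at most

$$
1,\qquad(k-1)\log(1/\varepsilon),\qquad k-1,\qquad1+ku .
$$

For $r\le A_{\max}$, stability and Fatou's lemma bound the left side of (8.4) by $\liminf_nn^{-1}\mathbf E\int_0^\infty D_r\,dt$. By (8.1), Theorem 7.2, and Lemma 8.4, this range contributes at most

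$$
k+8ku+12ku+7k(1+\log A_{\max}).
$$

Adding the two ranges completes the proof. ∎

## 9 Heavy-Traffic Optimality

*Proof of Theorem 4.3.* We first show $\beta=O(\log(1/\varepsilon))$. Let $\Sigma_n=\lambda(A_{-1}+\dots+A_{-n})$ and $x\ge1$. If $\lambda Q>x$, then $\Sigma_n<(1-\varepsilon/2)n$ for some $n>x$.

Put $n_j=\lceil x(1+\varepsilon/4)^j\rceil$, and choose $j\ge0$ with $n_j\le n\le(1+\varepsilon/4)n_j$. Then $\Sigma_{n_j}<(1-\varepsilon/4)n_j$. By (4.1) and Markov's inequality,

$$
\mathbf P[\lambda Q>x]\le\sum_jO\big(n_j^{\alpha-1}/\varepsilon\big)=O\big(\varepsilon^{-2}x^{\alpha-1}\big).
$$

This bounds $\beta$, and Theorem 4.1 gives the first claim.

It remains to show that $\inf_\pi\mathbf E[N]^\pi_{\rm G/G/1}=\omega(\log(1/\varepsilon))$. Let $\tilde S=S\,\mathbb 1(S<r)$ and $\tilde\varepsilon_r=1-\lambda\mathbf E[\tilde S]$. Let $f_r$ be the stationary mean workload of the G/G/1 with sizes $\tilde S$.

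A job of remaining size $y$ satisfies $\int_y^\infty y\,r^{-2}dr=1$. Under any policy, the work of jobs with original size below $r$ is at least the workload of this G/G/1. That workload has time average $f_r$ [16]. Fatou's lemma therefore gives

$$
\mathbf E[N]^\pi\ge\int_0^\infty f_r\,r^{-2}dr .
$$

By Brumelle's formula [14], $f_r$ is at least $\lambda\mathbf E[\tilde S]$ times the mean work seen by an arrival. That work is $\sup_n\sum_{i=1}^n(\tilde S_{-i}-A_{-i})$ [16]. Apply Jensen's inequality to the interarrival times, which are independent of the sizes. For each $n$, the mean work seen is at least

$$
\mathbf E\Big(\sum_{i=1}^n\tilde S_i-\frac n\lambda\Big)^+\ge\frac12\,\mathbf E\Big|\sum_{i=1}^n(\tilde S_i-\mathbf E\tilde S)\Big|-\frac{n\tilde\varepsilon_r}\lambda\ge c_1\sqrt n-\frac{n\tilde\varepsilon_r}\lambda .
$$

The last step is the Marcinkiewicz–Zygmund inequality. The constant $c_1>0$ is uniform in large $r$, because $\mathbf E|\tilde S-\mathbf E\tilde S|\to\mathbf E|S-\mathbf ES|>0$.

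Take $n=\lfloor(c_1\lambda/(2\tilde\varepsilon_r))^2\rfloor$. This gives $f_r\ge c_2/\tilde\varepsilon_r$ for all large $r$ and all $\rho$ near $1$, with $c_2>0$ fixed.

Now fix $\delta>0$. Since $\mathbf E[S^2]<\infty$, we have $\tilde\varepsilon_r\le\varepsilon+\delta/r$ for $r\ge r_\delta$. Hence

$$
\mathbf E[N]^\pi\ge\int_{r_\delta}^{\delta/\varepsilon}\frac{c_2}{2\delta r}\,dr=\Big(\frac{c_2}{2\delta}-o(1)\Big)\log\frac1\varepsilon .
$$

As $\delta$ is arbitrary, the result follows. ∎

## 10 A Matching Lower Bound

We use many scales of job size, each with a matching scale of pause in the arrivals. A pause that finds only a few jobs of its own scale wastes a constant fraction of the capacity. The resulting deficit persists long enough to cost order $k$ at each scale.

*Proof of Theorem 4.4.* Let $\theta$ be a large even integer, which will be a universal constant, and let $m\ge2$.

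*The construction.* Each job has a known class $j\in\{0,\dots,m\}$. Its size is exponential with mean $r_j=\theta^{2j}$, so its rank is always $r_j$. Class $j\ge1$ has probability $p_j=\theta^{-3j}$, and class $0$ has the remaining probability $p_0$. Interarrival times are i.i.d. copies of

$$
A=p_0+\sum_{j=1}^{m+1}\gamma_jB_j ,
$$

where the $B_j$ are independent Bernoulli variables with means $q_j=16\theta^{-3j}/k$.

For $j\le m$, let $\gamma_j=kr_j/16$, so that $q_j\gamma_j=p_jr_j=\theta^{-j}$. Choose $\gamma_{m+1}$ so that $q_{m+1}\gamma_{m+1}=\mathbf E[S]\varepsilon/\rho$. Then the load is $\rho$, $\mathbf E[A]\in[1,4]$, and $c_A^2\le\max A\le k\theta^{3m+3}$.

For $r\in(r_j,r_{j+1})$, the $r$-work is the work of classes at most $j$. Write $F_j,D_j,I_j,L_j$ for the corresponding processes. There are no recyclings, so Gittins in the G/G/1 has $r$-work exactly $F_r$. Its $\mathbf E[N]$ is finite. By WINE,

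$$
\text{gap}\ge\sum_{j=1}^{m-1}\frac1{2r_j}\liminf_{n\to\infty}\frac\lambda n\,\mathbf E\int_0^{a_n}D_j\,dt .\tag{10.1}
$$

Fix $1\le j<m$. A job's *level-$j$ increment* is its size if its class is at most $j$, and zero otherwise, minus the part $p_0+\sum_{l\le j}\gamma_lB_l$ of the next interarrival time. This increment has mean $0$ and variance at most $\sum_{l\le j}(2+k/16)\theta^l\le3k\theta^j$.

*Step 1: a longer pause often empties $F_j$.* Deleting the terms $l>j+1$ from $A$ only increases $F_j$ at arrivals. By Kingman's bound, the mean of $F_j$ just after any arrival is at most

$$
\frac{3k\theta^j+\theta^{-j-1}\gamma_{j+1}}{2\theta^{-j-1}}+2\le\frac34\gamma_{j+1}.
$$

Condition on $B_{j+1}=1$ in the interarrival time preceding job $i$. By Markov's inequality, job $i$ finds $F_j=0$ with probability at least $1/4$.

*Step 2: a wasteful window.* Let $n_j=k\theta^{3j}/8$, so that $n_jp_j=k/8$ and $n_jq_j=2$. Consider the window of $3n_j$ jobs starting with job $i$, each with its following interarrival time. Let $\mathcal E$ be the intersection of three independent events.

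1. Job $i$ finds $F_j=0$.
2. The first third brings at least $\gamma_j$ work of class $j$, and the first two thirds contain at most $k/2$ jobs of class $j$.
3. Exactly one interarrival time has $B_j=1$, it lies in the middle third, and none has $B_l=1$ for any $l>j$.

Event 3 has probability bounded below because $n_jq_j=2$. For large $k$, so does event 2, by Chebyshev's inequality. For the finitely many other $k\ge2$, consider the event that the first two thirds contain a single class-$j$ job, which lies in the first third and has size at least $\gamma_j$. Thus $\mathbf P[\mathcal E]\ge c_0>0$, uniformly in $k$, $j$, and large $\theta$.

Let $\xi$ be the largest absolute partial sum of level-$(j-1)$ increments in the window. By Doob's inequality, $\mathbf E[\xi]=O(\gamma_j\theta^{-1/2})$.

Work on $\mathcal E$. Let $D^0$ be the value of $D_j$ just before job $i$ arrives. Let $[t^*,t^*+\gamma_j]$ be the final part of the interarrival time with $B_j=1$. Then $F_{j-1}(t^*)\le2\xi$. During this interval, the $k$-server system performs

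- at most $2\xi+D_{j-1}(t^*)$ work on classes below $j$,
- at most $D^0$ work on class-$j$ jobs that predate the window,
- at most $\gamma_j/2$ work on the at most $k/2$ other class-$j$ jobs.

So $I_j$ grows by at least $\gamma_j/2-2\xi-D_{j-1}(t^*)-D^0$. Meanwhile, $L_j$ grows by at most $\xi$ over the whole window, because the early class-$j$ work covers the pause. Throughout the last third, therefore,

$$
D_j\ge\gamma_j/2-3\xi-D_{j-1}(t^*).\tag{10.2}
$$

The time $t^*$ is determined by the Bernoulli variables, so Theorem 7.2 gives $\mathbf E[D_{j-1}(t^*);\mathcal E]=O(\gamma_j\theta^{-2})$. For large $\theta$, the right side of (10.2), multiplied by $\mathbb 1_{\mathcal E}$, thus has mean at least $c_0\gamma_j/4$.

*Step 3: summing.* The last third lasts at least $n_j/2$ time units. By event 3, the windows that follow a $B_{j+1}=1$ and satisfy $\mathcal E$ are disjoint. Hence

$$
\liminf_{n\to\infty}\frac1n\,\mathbf E\int_0^{a_n}D_j\,dt\ge q_{j+1}\cdot\frac{n_j}2\cdot\frac{c_0\gamma_j}4=\frac{c_0}{64\theta^3}\,kr_j .
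$$

By (10.1), the gap is at least a universal constant times $k(m-1)$. Take the largest $m$ with $k\theta^{3m+3}\le v$. Since $v\ge v_0k^2$, taking $v_0$ large makes $m-1$ at least a universal constant times $\log v$. ∎

## 11 Conclusion

The guarantee for Gittins does not rest on renewal or light-tailed arrivals. For stationary ergodic arrivals independent of the jobs, burstiness affects the gap only logarithmically. With two or more servers, this dependence is necessary in the worst case.

Two questions remain open here. For Poisson arrivals, we have not determined whether Gittins's gap must grow like $\log\frac1{1-\rho}$. For one server, our bound is independent of load only under the assumptions of [1], and it would be useful to know the weakest conditions that give such a bound.
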